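# Newton's Method for Linearly-Constrained Problems with Degenerate and Nonisolated Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the trust region Newton method of Lin and Moré for minimization over a polyhedron. We first show that their superlinear convergence theorem holds, for the same steps, under the standard second-order sufficiency condition instead of the strong one. We then allow nonisolated minimizers. Suppose that a limit point is a local minimizer near which the Polyak–Łojasiewicz inequality holds and the Hessian is Lipschitz. Suppose also that the steps are computed by feasible, truncated conjugate gradient iterations, with relative tolerance equal to the norm of the projected gradient raised to a power $\theta$. If $0<\theta<1/2$, the iterates converge with Q-order $1+\theta$, without convexity, strict complementarity, or regularization. The bound on $\theta$ is exact: for $\theta\ge 1/2$, and for exact Newton steps, convergence can be only linear. For $0<\theta<1/2$, a second conjugate gradient pass of limited length gives Q-quadratic convergence.

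## 1 Introduction

We consider the problem

$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n:\langle \nu_i,x\rangle\le b_i,\ i\in\mathcal I\},\tag{1.1}$$

where $\mathcal I$ is finite and $f$ is twice continuously differentiable on an open set that contains $\Omega$. Bounds and linear equations are special cases. We make no assumption on the linear independence of the constraints.

Lin and Moré [15] proved that their trust region Newton method converges superlinearly if the forcing terms tend to zero and a limit point $x^*$ satisfies the *strong* second-order sufficiency condition. This condition asks that $\nabla^2f(x^*)$ be positive definite on the span of the critical cone. It fails at the strict minimizer of $x_1^2+4x_1x_2+x_2^2$ on the nonnegative orthant, and at every nonisolated minimizer. Both indefiniteness and nonuniqueness occur in the problem

$$\min\{x_1x_2+(x_3-x_1^2)^2:\ x_1\ge0,\ x_2\ge 0\}.\tag{1.2}$$

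Here the solution set consists of a half-line and half of a parabola that meet at the origin. Strict complementarity fails at the origin, and the Hessian is indefinite at every solution.

We obtain four results. The first (Theorem 5.2) concerns *all steps* allowed in [15]. It shows that the convergence results of that paper remain true if $\nabla^2f(x^*)$ is positive only on the critical cone itself.

The second, and main, result (Theorem 5.3) concerns *nonisolated minimizers*. We assume that a limit point $x^*$ is a local minimizer near which the Hessian is Lipschitz and the Polyak–Łojasiewicz (PL) inequality holds. Problem (1.2) meets these assumptions. The steps come from conjugate gradient iterations on the faces of $\Omega$, restarted when a constraint is met, and from optional projected searches of restricted length. If the forcing term is $\|\nabla_\Omega f(x_k)\|^\theta$, where $\nabla_\Omega f$ is the projected gradient and $0<\theta<1/2$, then the whole sequence converges to $x^*$ with Q-order $1+\theta$. The model and the radius update are those of [15].

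The third result (Theorem 5.4) shows that, in the same setting, a second conjugate gradient pass that may at most double the step gives *Q-quadratic convergence*.

The fourth result (Theorem 6.1) shows that *the bound $\theta<1/2$ is exact*. There is a quartic with a single bound constraint for which every $\theta\ge1/2$, as well as the exact solution of the Newton systems, leads to linear convergence. The threshold is caused by degeneracy, since under strict complementarity every $\theta\in(0,1)$ is admissible.

Earlier analyses of degenerate problems for methods of this type, such as those of Lescrenier [13], Lin and Moré [15], and Hager and Zhang [9], use the strong second-order condition. The standard condition is known to suffice for other methods. These either solve inequality-constrained quadratic subproblems (Bonnans [3]) or estimate the active set with an identification function [8, 11]. Theorem 5.2 shows that neither device is needed.

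The closest work on nonisolated minimizers is that of Rebjock and Boumal [22]. For unconstrained problems they prove that the trust region method with truncated conjugate gradients has order $1+\theta$, for $\theta\in(0,1)$, under the PL inequality. Zeng, Liu, Ouyang, and Milzarek [25] obtain comparable rates for a line search method based on MINRES. The analysis in [22] rests on the fact that the minimizers form a manifold whose tangent space is the null space of the Hessian. Problem (1.2) shows that this structure is lost under constraints.

Regularized proximal Newton methods also apply to (1.1), and allow more general nonsmooth terms. Their superlinear rates under error bounds require convexity [24], or a positive semidefinite Hessian at the limit [17, 12]. For cubic regularization, Qian and Pan [21] and Liu, Pan, and Qian [16] obtain order $4/3$ under the PL inequality. Quadratic convergence is obtained in [16] under an error bound for the set of stationary points at which the Hessian is nonnegative on all feasible directions. In (1.2) the origin is the only such point, and this error bound fails. All these methods keep the inequality constraints in their subproblems. To our knowledge, no order above $4/3$ has been published for degenerate minimizers of (1.1) under the PL inequality alone.

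Section 2 describes the trust region method and estimates the Cauchy step. Section 3 studies $f$ on the face exposed by $-\nabla f(x^*)$. Its main result is an inequality that takes the place of convexity. Section 4 defines the conjugate gradient steps and uses this inequality to bound their length. Section 5 proves the convergence results, and Section 6 shows that the restriction on the forcing terms is necessary.

## 2 Trust Region Methods

For $x\in\Omega$ let $\mathcal A(x)$ be the set of active constraints, let $T(x)$ and $N(x)$ be the tangent and normal cones, and let $\Pi_x$ be the orthogonal projection onto

$$V(x)=\{w:\langle \nu_i,w\rangle=0,\ i\in\mathcal A(x)\}.$$

The projected gradient $\nabla_\Omega f(x)$ is the projection of $-\nabla f(x)$ onto $T(x)$. It vanishes exactly at stationary points, and

$$\begin{gathered}\|\Pi_x\nabla f(x)\|\le\|\nabla_\Omega f(x)\|=\operatorname{dist}(-\nabla f(x),N(x)),\\ \langle\nabla f(x),\nabla_\Omega f(x)\rangle=-\|\nabla_\Omega f(x)\|^2.\end{gathered}\tag{2.1}$$

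The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the iteration or on the variable points in an estimate.

We now recall the method of [15]. Given $x_k\in\Omega$ and $\Delta_k>0$, the model is

$$q_k(x)=\langle\nabla f(x_k),x-x_k\rangle+\tfrac12\langle x-x_k,\nabla^2f(x_k)(x-x_k)\rangle,$$

and a step $s_k$ is judged by the ratio

$$\rho_k=\frac{f(x_k+s_k)-f(x_k)}{q_k(x_k+s_k)}.\tag{2.2}$$

Fix $0<\eta_0\le\eta_1<\eta_2<1$ and $0<\sigma_1<\sigma_2<1<\sigma_3$. If $\rho_k>\eta_0$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. The new radius satisfies

$$\Delta_{k+1}\in\begin{cases}[\sigma_1\min\{\|s_k\|,\Delta_k\},\ \sigma_2\Delta_k]&\text{if }\rho_k\le\eta_1,\\ [\sigma_1\Delta_k,\ \sigma_3\Delta_k]&\text{if }\eta_1<\rho_k<\eta_2,\\ [\Delta_k,\ \sigma_3\Delta_k]&\text{if }\rho_k\ge\eta_2.\end{cases}\tag{2.3}$$

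Let $P$ be the projection onto $\Omega$ and set $s_k(\alpha)=P[x_k-\alpha\nabla f(x_k)]-x_k$. The Cauchy step is $s_k^C=s_k(\alpha_k)$, and the Cauchy point is $x_k^C=x_k+s_k^C$. For positive constants $\mu_0<\frac12$, $\mu_1$, $\gamma_1$, $\gamma_2$, $\gamma_3$, we require that $\alpha_k\le\gamma_3$ and

$$q_k(x_k^C)\le\mu_0\langle\nabla f(x_k),s_k^C\rangle,\qquad\|s_k^C\|\le\mu_1\Delta_k.\tag{2.4}$$

In addition, either $\alpha_k\ge\gamma_1$, or $\alpha_k\ge\gamma_2\tilde\alpha_k$ for some $\tilde\alpha_k>0$ with

$$q_k(x_k+s_k(\tilde\alpha_k))\ge(1-\mu_0)\langle\nabla f(x_k),s_k(\tilde\alpha_k)\rangle\quad\text{or}\quad\|s_k(\tilde\alpha_k)\|\ge\mu_1\Delta_k.\tag{2.5}$$

The step must satisfy

$$\begin{gathered}x_k+s_k\in\Omega,\qquad\|s_k\|\le\mu_1\Delta_k,\\ q_k(x_k+s_k)\le\mu_0q_k(x_k^C),\qquad\mathcal A(x_k^C)\subset\mathcal A(x_k+s_k).\end{gathered}\tag{2.6}$$

These rules define the *trust region Newton method*. The method stops at a stationary iterate, and so we assume that no iterate is stationary.

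Rates of convergence require an accuracy condition. For a fixed $\mu_*\in(0,\mu_1)$, we ask that

$$\|\Pi_{x_k+s_k}\nabla q_k(x_k+s_k)\|\le\tau_k\qquad\text{whenever }\|s_k\|\le\mu_*\Delta_k.\tag{2.7}$$

The tolerance is given in terms of a *forcing term* $\xi_k\ge0$ by

$$\tau_k=\xi_k\|\nabla_\Omega f(x_k)\|\qquad\text{or}\qquad\tau_k=\xi_k\|\Pi_{y_k}\nabla f(x_k)\|,\tag{2.8}$$

where $y_k\in\Omega$ and $\mathcal A(x_k^C)\subset\mathcal A(y_k)$. The steps in Theorem 5.4 of [15] satisfy (2.6) and (2.7) with the second tolerance, $y_k$ being the next-to-last minor iterate.

If $x^*$ is stationary, the face exposed by $-\nabla f(x^*)$ is

$$E=\{x\in\Omega:\langle\nabla f(x^*),x-x^*\rangle=0\}.$$

If $x\in E$, $y\in\Omega$, and $\mathcal A(x)\subset\mathcal A(y)$, then $y\in E$. The point $x^*$ is *nondegenerate* if it is in the relative interior of $E$; this is equivalent to strict complementarity. We use two known results. Part (a) below is due to Burke and Moré [4, Theorem 4.2]. Part (b) combines Theorems 2.1, 3.2, and 3.3 of [15], and builds on [5].

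**Theorem 2.1** (a) *Let $\{z_k\}\subset\Omega$ converge to a stationary point $x^*$. Then $\nabla_\Omega f(z_k)\to0$ if and only if $z_k\in E$ for all large $k$.*

(b) *If the iterates of the trust region Newton method converge to $x^*$, then $x^*$ is stationary, and $x_k$, $x_k^C$, and $x_k+s_k$ belong to $E$ for all large $k$.*

Part (a) implies that there is an $\epsilon_*>0$ such that

$$x\in\Omega,\quad\|x-x^*\|\le\epsilon_*,\quad\|\nabla_\Omega f(x)\|\le\epsilon_*\quad\Longrightarrow\quad x\in E.\tag{2.9}$$

If $x\in E$, then $-\nabla f(x^*)\in N(x)$ and $\Pi_x\nabla f(x^*)=0$. Hence, if $x_k\to x^*$, then with either tolerance in (2.8),

$$\|\nabla_\Omega f(x_k)\|\le C\|x_k-x^*\|,\qquad\tau_k\le C\xi_k\|x_k-x^*\|\tag{2.10}$$

for all large $k$.

We call $x^*$ a *PL minimizer* if it is a local minimizer of (1.1) and there is a $\kappa_0>0$ such that

$$r(x)\equiv\sqrt{f(x)-f(x^*)}\le\kappa_0\|\nabla_\Omega f(x)\|\tag{2.11}$$

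for all $x\in\Omega$ near $x^*$. This is the Kurdyka–Łojasiewicz property with exponent $1/2$. Li and Pong [14] show that it follows from the Luo–Tseng error bound together with separation of the stationary values. To verify it at the origin in (1.2), let $e=x_3-x_1^2$ and note that $\|\nabla_\Omega f\|\ge2|e|$. If $x_1x_2=0$, then $f=e^2$. Otherwise no constraint is active, and $\nabla f=(x_2-4x_1e,\,x_1,\,2e)$ bounds $x_1$, $x_2$, and $|e|$ up to a constant.

We write $r_k=r(x_k)$. The following estimates are variations on those of [5].

**Lemma 2.2** *Let $x^*$ be stationary. The following statements hold for every iterate $x_k$ in some neighborhood of $x^*$.*

(a) *$\|s_k^C\|\le C\|x_k-y\|$ for every stationary point $y$ near $x^*$, and $\|\nabla_\Omega f(x_k^C)\|\le C\|s_k^C\|/\alpha_k$.*

(b) *Either $\alpha_k\ge c$ or $\|s_k^C\|\ge c\Delta_k$.*

(c) *If $x^*$ is a PL minimizer, then $-q_k(x_k^C)\ge c\,r_k\max\{\|s_k^C\|,\min\{r_k,\Delta_k\}\}$.*

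**Proof.** The first bound in (a) holds because $y=P[y-\alpha_k\nabla f(y)]$, $P$ is nonexpansive, and $\alpha_k\le\gamma_3$. In particular, $x_k^C$ is near $x^*$. The second bound follows from (2.1), the inclusion $-\nabla f(x_k)-s_k^C/\alpha_k\in N(x_k^C)$, and the Lipschitz continuity of $\nabla f$.

The variational inequality for $P$ gives

$$-\langle\nabla f(x_k),s_k(\alpha)\rangle\ge\|s_k(\alpha)\|^2/\alpha.\tag{2.12}$$

Thus the first alternative in (2.5) implies that $\tilde\alpha_k\|\nabla^2f(x_k)\|\ge2\mu_0$. The second implies that $\|s_k^C\|\ge\min\{1,\gamma_2\}\mu_1\Delta_k$, because $\|s_k(\alpha)\|$ is nondecreasing and $\|s_k(\alpha)\|/\alpha$ is nonincreasing in $\alpha$ [2, Theorem 10.9]. This proves (b).

Let $\pi_k=-\langle\nabla f(x_k),s_k^C\rangle$. Taylor's theorem, (2.11) at $x_k^C$, part (a), and (2.12) yield

$$r_k^2\le r(x_k^C)^2+\pi_k+C\|s_k^C\|^2\le C\pi_k/\alpha_k.$$

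Hence $\pi_k\ge c\,\alpha_kr_k^2$. Multiplication by (2.12) gives $\pi_k\ge c\,r_k\|s_k^C\|$. These two bounds, with (b) and (2.4), prove (c). ■

## 3 Growth on the Exposed Face

In this section $x^*$ is a local minimizer and $X=\{x\in\Omega:f(x)=f(x^*)\}$. The points of $X$ near $x^*$ are local minimizers, and by (2.9) they belong to $E$. We begin with the known fact that the PL inequality implies quadratic growth. The argument is of Ekeland type; see, for example, [7].

**Lemma 3.1** *If $x^*$ is a PL minimizer, then $\operatorname{dist}(x,X)\le4\kappa_0r(x)$ for all $x\in\Omega$ near $x^*$.*

**Proof.** Let $B$ be a small closed ball about $x^*$, and let $y$ minimize $r(y)+\|y-x\|/(4\kappa_0)$ over $\Omega\cap B$. Comparison with $x$ gives $\|y-x\|\le4\kappa_0r(x)$. Thus $y$ is interior to $B$ when $x$ is near $x^*$. If $r(y)>0$, then (2.1) and (2.11) show that the derivative of $r$ along the unit feasible direction parallel to $\nabla_\Omega f(y)$ is at most $-1/(2\kappa_0)$. This contradicts the choice of $y$. Hence $y\in X$. ■

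From now on we translate so that $x^*=0$ and $f(x^*)=0$. Let $g^*=\nabla f(0)$ and $H=\nabla^2f(0)$, and write

$$f(x)=\langle g^*,x\rangle+Q(x)+h(x),\qquad Q(x)=\tfrac12\langle x,Hx\rangle.$$

The *critical cone* is $K=\{v\in T(0):\langle g^*,v\rangle=0\}$. It contains $E$ and agrees with $E$ near the origin. It is a subspace exactly when $x^*$ is nondegenerate.

For a face $F$ of $K$, let $\Pi_F$ be the orthogonal projection onto the span of $F$. Then $\Pi_Fg^*=0$. Since $K$ is a face of $T(0)$, if $z\in E$ is near the origin and $F$ is the smallest face of $K$ that contains $z$, then $F=K\cap V(z)$ and $\Pi_F=\Pi_z$.

Local minimality implies that $Q\ge0$ on $K$. Define

$$Z=\{a\in K:Q(a)=0\},\qquad Z_F=\{a\in F:\Pi_FHa=0\}.$$

Each $Z_F$ is a polyhedral cone contained in $Z$, but $Z$ need not be convex. Letting $t\downarrow0$ in $Q(a+tz)\ge0$ shows that

$$\langle Ha,z\rangle\ge0,\qquad a\in Z,\quad z\in K.\tag{3.1}$$

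**Lemma 3.2** *For every face $F$ of $K$ and every $z\in F$,*

$$\operatorname{dist}(z,Z_F)\le C\|\Pi_FHz\|,\qquad Q(z)\le C\|\Pi_FHz\|^2,\qquad\operatorname{dist}(z,Z\cap F)^2\le CQ(z).\tag{3.2}$$

*If $a,a'\in Z$ and $\langle Ha,a'\rangle=0$, then $a,a'\in Z_G$ for some face $G$ of $K$.*

**Proof.** The first bound is Hoffman's error bound [10] for the linear system that defines $Z_F$. If $a$ is the projection of $z$ onto $Z_F$, then $\langle a,Hz\rangle=0$. Hence $2Q(z)=\langle z-a,\Pi_FHz\rangle$, and the second bound follows. Since there are finitely many faces, one constant serves for all of them.

Apply the second bound to the smallest face that contains $z$. By (2.1), the result shows that the origin is a PL minimizer of $Q$ on $F$. Lemma 3.1 and homogeneity give the third bound.

Finally, let $G$ be the smallest face that contains $a+a'$. Then $a,a'\in G$. By (3.1), the linear functions $\langle Ha,\cdot\rangle$ and $\langle Ha',\cdot\rangle$ are nonnegative on $G$. They vanish at the relative interior point $a+a'$, and therefore on all of $G$. ■

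The third bound in (3.2) is a case of known error bounds for quadratic functions [18]. The second bound, with $h(z)=o(\|z\|^2)$ and $\nabla h(z)=o(\|z\|)$, gives

$$f(z)\le C\|\Pi_z\nabla f(z)\|^2+o(\|z\|^2),\qquad z\in E,\quad z\to0.\tag{3.3}$$

Thus a point that is nearly stationary on its own face has a nearly optimal value, whatever the signs of the multipliers or of the eigenvalues of the reduced Hessian.

For the rest of this section we assume that $x^*$ is a PL minimizer and that $\nabla^2f$ is Lipschitz near $x^*$. Then, for small $\delta$ and feasible $x,y$ of norm at most $\delta$,

$$\|\nabla h(x)\|\le C\delta^2,\qquad\|\nabla h(x)-\nabla h(y)\|\le C\delta\|x-y\|.\tag{3.4}$$

The next two lemmas show that $h$ and its derivative are one order smaller along the solution set than (3.4) suggests.

**Lemma 3.3** *For $z\in K$ near the origin,*

$$|h(z)|\le C\left(\|z\|^2r(z)+\|z\|^4\right).$$

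*In particular, $\operatorname{dist}(a,X)\le C\|a\|^2$ for $a\in Z$ near the origin.*

**Proof.** Let $y$ be a point of $X$ nearest to $z$, so that $\|y\|\le2\|z\|$. We have $y\in E$, $f(y)=0$, and $\Pi_y\nabla f(y)=0$. Hence (3.2) and (3.4) give

$$|h(y)|=Q(y)\le C\|\Pi_yHy\|^2=C\|\Pi_y\nabla h(y)\|^2\le C\|z\|^4.$$

By (3.4) and Lemma 3.1, $|h(z)-h(y)|\le C\|z\|^2r(z)$. This proves the first claim. If $a\in Z$, then $r(a)^2=h(a)$, and so the first claim implies that $r(a)\le C\|a\|^2$. Now apply Lemma 3.1. ■

**Lemma 3.4** *For every face $G$ of $K$, every $a\in Z_G$ near the origin, and every $v$ in the span of $Z_G$,*

$$|\langle\nabla h(a),v\rangle|\le C\|a\|^3\|v\|.$$

**Proof.** The span of $Z_G$ has a basis in $Z_G$, so it is enough to consider a fixed $v\in Z_G$. We may assume that $a\ne0$. Let $e_1,\dots,e_m$ generate the cone $K$. For a constant $M$ to be chosen, set

$$z=a+M\|a\|^2v\in Z_G.$$

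If $a$ is small enough, depending on $M$, then $\|z\|\le2\|a\|$. Lemma 3.3 then provides a $y\in X$ with $\|y-z\|\le C_1\|a\|^2$ and $\|y\|\le4\|a\|$, where $C_1$ does not depend on $M$. We claim that $\langle\nabla h(y),v\rangle=0$ if $M$ is large.

First, let $i\in\mathcal A(0)$ and $\langle\nu_i,v\rangle\ne0$. Since $a,v\in K$, we have $\langle\nu_i,v\rangle<0$ and

$$\langle\nu_i,y\rangle\le\left(M\langle\nu_i,v\rangle+C_1\|\nu_i\|\right)\|a\|^2<0$$

for large $M$. As $\mathcal A(y)\subset\mathcal A(0)$, this shows that $v\in V(y)$. Hence $\langle\nabla f(y),v\rangle=0$.

Next, write $y=\sum_jt_je_j$ with $t_j\ge0$. If $t_j>0$, then $\pm e_j$ are feasible directions at $y$, and thus $\langle Hy+\nabla h(y),e_j\rangle=0$. By (3.1) and (3.4),

$$0\le M\|a\|^2\langle Hv,e_j\rangle\le\langle Hz,e_j\rangle=\langle H(z-y)-\nabla h(y),e_j\rangle\le C_2\|a\|^2,$$

where $C_2$ does not depend on $M$. There are only finitely many numbers $\langle Hv,e_j\rangle$. Thus, for large $M$, this inequality forces $\langle Hv,e_j\rangle=0$ whenever $t_j>0$. Hence $\langle Hy,v\rangle=0$, and the claim follows because $\langle g^*,v\rangle=0$.

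With $M$ now fixed, $\|a-y\|\le C\|a\|^2$, and (3.4) completes the proof. ■

We can now bound the rate at which $f$ decreases from one point of a level set in the direction of another. Cauchy–Schwarz bounds this rate by the norm of the reduced gradient times the distance $\ell$ between the points. The next result replaces $\ell$ by a fixed multiple of the level $\lambda$.

**Theorem 3.5** *Let $x^*=0$ be a PL minimizer, and let $\nabla^2f$ be Lipschitz near $x^*$. There are positive constants $\kappa_1$ and $\delta_0$ with the following property. Let $z$ and $z'$ belong to a face $F$ of $K$, and let*

$$\|z\|,\|z'\|\le\delta\le\delta_0,\qquad r(z),r(z')\le\lambda,\qquad\|z-z'\|\le\ell,\qquad0<\lambda\le\ell\le1.$$

*If $\delta^2\ell\le\lambda^2$, then*

$$\langle\nabla f(z),z-z'\rangle\le\kappa_1\lambda\left(\|\Pi_F\nabla f(z)\|+\delta\ell\right).\tag{3.5}$$

*If $x^*$ is nondegenerate and $\ell^3\le\lambda^2$, then (3.5) holds without the term $\delta\ell$.*

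**Proof.** Let $g=\Pi_F\nabla f(z)$, and assume first that $\delta^2\ell\le\lambda^2$. Then $\delta^2\le\lambda$, and Lemma 3.3 shows that $Q(z)$ and $Q(z')$ are at most $C\lambda^2$. By (3.2) there is an $a'\in Z\cap F$ with $\|z'-a'\|\le C\lambda$. Also, $\|\Pi_FHz\|\le\|g\|+C\lambda$ by (3.4).

If $\|g\|\ge\lambda$, we use (3.1) to obtain

$$\begin{aligned}\langle\nabla f(z),z-z'\rangle&=2Q(z)-\langle Hz,a'\rangle+\langle\Pi_FHz,a'-z'\rangle+\langle\nabla h(z),z-z'\rangle\\&\le C\lambda^2+C\lambda\|g\|+C\delta^2\ell\le C\lambda\|g\|.\end{aligned}$$

If $\|g\|<\lambda$, let $a$ be the projection of $z$ onto the cone $Z_F$. Then $\|a\|\le\delta$, and (3.2) gives $\|z-a\|\le C\lambda$. Hence $\|a-a'\|\le C\ell$. Since $\Pi_FHa=0$, we have $\langle Ha,z\rangle=\langle Ha,a'\rangle=0$. This has two consequences: $\langle Hz,a-a'\rangle\le0$ by (3.1), and $a,a'\in Z_G$ for some face $G$ by Lemma 3.2. Therefore (3.4) and Lemma 3.4 yield

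$$\begin{aligned}\langle\nabla f(z),z-z'\rangle&\le C\lambda\|g\|+\langle\nabla f(z),a-a'\rangle\\&\le C\lambda\|g\|+\langle\nabla h(z)-\nabla h(a),a-a'\rangle+\langle\nabla h(a),a-a'\rangle\\&\le C\lambda\|g\|+C(\delta\lambda+\delta^3)\ell.\end{aligned}$$

Since $\delta^2\le\lambda$, this proves (3.5).

Now let $x^*$ be nondegenerate, so that $F=K$ is a subspace, and let $\ell^3\le\lambda^2$. Choose $y\in X$ nearest to $z$, and set $u=z-y$, $u'=z'-y$, and $A=\nabla^2f(y)$. Then $\Pi_K\nabla f(y)=0$, and $A$ is positive semidefinite on $K$. Lemma 3.1 gives $\|u\|\le Cr(z)\le C\lambda$, and so $\|u'\|\le C\ell$. For small $\delta_0$, Taylor's theorem shows that

$$\langle u,Au\rangle\ge c\|u\|^2,\qquad\|g-\Pi_KAu\|\le C\|u\|^2,\qquad\langle u',Au'\rangle\le2\lambda^2+C\ell^3\le C\lambda^2.$$

The first two bounds imply that $\|u\|\le C\|g\|$. The third, with the Cauchy–Schwarz inequality for $A$, implies that $|\langle Au,u'\rangle|\le C\lambda\|u\|$. Hence

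$$\langle g,u-u'\rangle\le\|g\|\|u\|+|\langle Au,u'\rangle|+C\|u\|^2\|u'\|\le C\lambda\|g\|.\qquad■$$

## 4 Conjugate Gradient Searches

We compute minor iterates by the truncated conjugate gradient method of Steihaug [23]. As in the methods of Polyak [20] and of Conn, Gould, and Toint [6], the iteration is restarted when it meets a constraint.

A *run* has a tolerance $\tau\ge0$, a radius $R$, and a starting point $z_0\in\Omega$ with $\|z_0-x_k\|\le R$. It uses a symmetric preconditioner $W$ on $V(z_0)$ with eigenvalues in $[1,\chi]$. The preconditioner may change between runs, but $\chi$ is fixed. Since scaling $W$ has no effect, this only bounds its condition number. For $i=0,1,\dots$ the run proceeds as follows.

1. Set $g_i=\Pi_{z_0}\nabla q_k(z_i)$. If $\|g_i\|\le\tau$, stop (*residual exit*).
2. Set $\omega_i=\langle g_i,Wg_i\rangle$ and $p_i=-Wg_i+(\omega_i/\omega_{i-1})p_{i-1}$, with $p_0=-Wg_0$.
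3. Let $z_{i+1}$ minimize $q_k$ over the points $z=z_i+tp_i$ with $t\ge0$, $z\in\Omega$, and $\|z-x_k\|\le R$.
4. If $\|z_{i+1}-x_k\|=R$, stop (*trust region exit*). Otherwise, if $\mathcal A(z_{i+1})\ne\mathcal A(z_0)$, stop (*constraint exit*).

The *path* of the run is the polygonal line through $z_0,z_1,\dots$. Every step before the last is an exact line minimization along a direction of positive curvature. Thus the usual conjugate gradient relations hold:

$$\langle g_j,p_i\rangle=\langle g_j,Wg_i\rangle=0\quad(i<j),\qquad p_j=-\omega_j\sum_{i=0}^j\frac{Wg_i}{\omega_i}.\tag{4.1}$$

In particular, a run generates at most $n$ directions, $\langle g_j,p_j\rangle=-\omega_j$, and $q_k$ decreases along the path.

Between runs we allow a *search* that replaces the current point $y$ by any $y^+\in\Omega$ with

$$\mathcal A(y)\subset\mathcal A(y^+),\qquad q_k(y^+)\le q_k(y),\qquad\|y^+-x_k\|\le\min\{\mu_1\Delta_k,\ \mu_2\|y-x_k\|\},\tag{4.2}$$

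where $\mu_2\ge1$ is fixed. The choice $y^+=y$ is permitted. So is a projected search as in [15], which can add many constraints at once, provided that it respects the last bound in (4.2).

> Set $y=x_k^C$.
>
> Repeat the following until a run ends with a residual exit or a trust region exit:
>
> - Replace $y$ by a point $y^+$ that satisfies (4.2).
> - Do a run from $y$ with $\tau=\tau_k$ and $R=\mu_1\Delta_k$, and let $y$ be its last point.
>
> Set $s_k=y-x_k$.

Algorithm 4.1: The conjugate gradient step.

Each constraint exit lowers the dimension of $V(y)$, so there are at most $n+1$ runs. The step satisfies (2.6) and (2.7), whether or not the reduced Hessians are positive definite.

For quadratic convergence we continue from this step, but we do not allow its length to more than double.

> Compute $\hat s_k$ by Algorithm 4.1. After a trust region exit, set $s_k=\hat s_k$ and stop.
>
> Otherwise repeat the loop of Algorithm 4.1 from $x_k+\hat s_k$, without searches, with $\tau=\|\nabla_\Omega f(x_k)\|^2$ and $R=\min\{\mu_1\Delta_k,2\|\hat s_k\|\}$.
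>
> Among the points $z_i$ tested in step 1 during this second pass, let $x_k+s_k$ be one with the least $\|g_i\|$.

Algorithm 4.2: The conjugate gradient step with a second pass.

The first point tested in the second pass is $x_k+\hat s_k$. Hence this step also satisfies (2.6) and (2.7), and

$$q_k(x_k+s_k)\le q_k(x_k+\hat s_k),\qquad\|s_k\|\le2\|\hat s_k\|.\tag{4.3}$$

The next lemma needs no information on the spectrum of the Hessian. Let $\beta=\sqrt{n\chi}$.

**Lemma 4.1** *Let $[z_j,z_{j+1}]$ be a segment of the path of a run with tolerance $\tau$.*

(a) *$q_k(z_j)-q_k(z_{j+1})\ge\dfrac{\tau}{2\beta}\|z_{j+1}-z_j\|$.*

(b) *If $z'\in[z_j,z_{j+1}]$, $\varepsilon\ge0$, and $\langle g_i,z_i-z'\rangle\le\varepsilon\|g_i\|$ for $0\le i\le j$, then $\|z'-z_0\|\le\beta\varepsilon$.*

**Proof.** Let $|w|^2=\langle w,W^{-1}w\rangle$. Then $\|w\|\le\sqrt\chi\,|w|$ and $\omega_i\ge\|g_i\|^2>\tau^2$ for $i\le j$. By (4.1),

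$$\tau^2|p_j|^2=\omega_j^2\sum_{i=0}^j\frac{\tau^2}{\omega_i}\le n\omega_j^2,$$

and so $\tau\|p_j\|\le\beta\omega_j$. Write $z_{j+1}=z_j+tp_j$. The quadratic $q_k$ is nonincreasing on this segment and has initial slope $-\omega_j$. It therefore decreases by at least $t\omega_j/2$, which proves (a).

For (b), (4.1) shows that $w=z'-z_0$ has the form $w=-\sum_{i\le j}t_iWg_i$ with $t_i\ge0$, and that $|w|^2=\sum_it_i^2\omega_i$. It also shows that $\langle g_i,z_i-z_0\rangle=0$. Hence

$$|w|^2=-\sum_it_i\langle g_i,w\rangle=\sum_it_i\langle g_i,z_i-z'\rangle\le\varepsilon\sum_it_i\|g_i\|\le\varepsilon\sqrt n\,|w|.\qquad■$$

We combine part (b) with Theorem 3.5 to show that a run cannot travel far along the solution set. Let $\Gamma=3\beta(\kappa_1+1)$.

**Lemma 4.2** *Let the assumptions of Theorem 3.5 hold, and consider a run with tolerance $\tau$ that starts at $z_0\in E$. Let $0<2\Gamma\lambda\le1$ and $\delta\le\delta_0$. Suppose that every point $z$ of the path with $\|z-z_0\|\le\Gamma\lambda$ satisfies*

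$$\|z\|\le\delta,\qquad r(z)\le\lambda,\qquad\|\nabla q_k(z)-\nabla f(z)\|\le\tau/\Gamma.\tag{4.4}$$

*Suppose also that either*

$$2\Gamma\delta^2\le\lambda\qquad\text{and}\qquad2\Gamma\delta\lambda\le\tau,\tag{4.5}$$

*or $x^*$ is nondegenerate and $8\Gamma^3\lambda\le1$. Then $\|z-z_0\|<\Gamma\lambda$ on the whole path.*

**Proof.** If the conclusion fails, let $z'\in[z_j,z_{j+1}]$ be the first point of the path with $\|z'-z_0\|=\Gamma\lambda$. The points $z_0,\dots,z_j,z'$ satisfy (4.4) and lie in the face $F=K\cap V(z_0)$. Theorem 3.5 applies to each pair $z_i,z'$ with $\ell=2\Gamma\lambda$. The term $\delta\ell$, if present, is at most $\tau$. Since $\|g_i\|>\tau$, we obtain

$$\langle g_i,z_i-z'\rangle\le\kappa_1\lambda\left(\|g_i\|+\frac\tau\Gamma+\tau\right)+\frac{\tau\ell}{\Gamma}\le(3\kappa_1+2)\lambda\|g_i\|.$$

Lemma 4.1(b) now gives $\Gamma\le\beta(3\kappa_1+2)$, a contradiction. ■

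## 5 Convergence Results

We continue to assume in the proofs that $x^*=0$ and $f(x^*)=0$. If $x^*$ is a limit point of $\{x_k\}$, then $f(x_k)$ decreases to zero, and so $r_k$ is defined for all $k$. Near a local minimizer $r_k>0$, because no iterate is stationary. Define

$$\epsilon_k=\max_{0\le t\le1}\|\nabla^2f(x_k+ts_k)-\nabla^2f(x_k)\|.$$

We first show that fast convergence follows from a bound on the steps. Rebjock and Boumal [22] organize the unconstrained analysis in a similar way.

**Lemma 5.1** *Assume that the iterates of the trust region Newton method converge to a PL minimizer $x^*$, and that $\|s_k\|\le\Lambda r_k$ for all large $k$. Then all iterations are eventually successful, $\Delta_k$ is bounded away from zero, and $\epsilon_k\to0$. Moreover, for all large $k$,*

$$c\|x_k-x^*\|\le r_k\le C\|x_k-x^*\|,\tag{5.1}$$

$$\|x_{k+1}-x^*\|\le C\left(\|\Pi_{x_{k+1}}\nabla q_k(x_{k+1})\|+\epsilon_k\|x_k-x^*\|\right).\tag{5.2}$$

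*The constants depend only on the problem, $x^*$, $\Lambda$, and the fixed parameters of the method.*

**Proof.** Since $s_k\to0$, we have $\epsilon_k\to0$. Lemma 2.2(c), (2.6), and the bound $\|s_k\|\le\min\{\Lambda r_k,\mu_1\Delta_k\}$ give

$$-q_k(x_k+s_k)\ge c\,r_k\|s_k\|\ge c\|s_k\|^2.$$

By Taylor's theorem, $|\rho_k-1|\le C\epsilon_k$. Thus all iterations are eventually successful, and $\Delta_k$ is eventually nondecreasing.

For large $k$ we now have $r_k^2-r_{k+1}^2\ge c\,r_k\|s_k\|$, and hence $\|x_{k+1}-x_k\|\le C(r_k-r_{k+1})$. Summation gives $\|x_k\|\le Cr_k$. Theorem 2.1(b) shows that $x_k\in E$, so that $f(x_k)=Q(x_k)+h(x_k)\le C\|x_k\|^2$. This proves (5.1).

Apply (3.3) at $x_{k+1}$, and use (5.1) to absorb the term $o(\|x_{k+1}\|^2)$. The result is

$$\|x_{k+1}\|\le C\|\Pi_{x_{k+1}}\nabla f(x_{k+1})\|.$$

Since $\|\nabla f(x_{k+1})-\nabla q_k(x_{k+1})\|\le\epsilon_k\|s_k\|\le C\epsilon_k\|x_k\|$, (5.2) follows. ■

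A stationary point $x^*$ satisfies the standard *second-order sufficiency condition* if

$$\langle v,\nabla^2f(x^*)v\rangle>0,\qquad v\in K,\quad v\ne0.\tag{5.3}$$

The strong condition of [15] is the same inequality on the span of $K$.

**Theorem 5.2** *Let $\{x_k\}$ be generated by the trust region Newton method, with any steps that satisfy (2.6). If a limit point $x^*$ is stationary and satisfies (5.3), then $x_k\to x^*$, all iterations are eventually successful, and $\Delta_k$ is bounded away from zero. If (2.7) also holds, with either tolerance in (2.8), then*

$$\|x_{k+1}-x^*\|\le C(\xi_k+\epsilon_k)\|x_k-x^*\|$$

*for all large $k$, where $\epsilon_k\to0$ and $C$ does not depend on the forcing terms. Thus convergence is Q-linear if $\limsup\xi_k$ is small, and Q-superlinear if $\xi_k\to0$. It is Q-quadratic if $\nabla^2f$ is Lipschitz near $x^*$ and $\xi_k=O(\|\nabla_\Omega f(x_k)\|)$.*

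**Proof.** It is classical that (5.3) implies $f(x)\ge c\|x\|^2$ for feasible $x$ near the origin [19, Theorem 12.6]. Together with (3.3) and (2.1), this gives (2.11) on $E$. Outside $E$, (2.11) follows from (2.9). Hence $x^*$ is a PL minimizer.

Suppose that $x_k$ is near the origin and that $d=x_k+s_k$ belongs to $E$. Then $\langle g^*,d\rangle=0$, and (5.3) gives $\langle d,\nabla^2f(x_k)d\rangle\ge c\|d\|^2$. Expansion of $q_k$ about the origin yields

$$0\ge q_k(d)\ge-\langle g^*,x_k\rangle-C\|x_k\|^2-C\|x_k\|\|d\|+c\|d\|^2.$$

Therefore

$$\|x_k+s_k\|^2\le C\left(\langle g^*,x_k\rangle+\|x_k\|^2\right).\tag{5.4}$$

We claim that for each $\epsilon>0$ there is a neighborhood $U$ of the origin such that $\|s_k\|<\epsilon$ whenever $x_k\in U$. If not, then $x_k\to0$ and $\|s_k\|\ge\epsilon$ along a subsequence. On this subsequence $\Delta_k\ge\epsilon/\mu_1$, while $s_k^C\to0$ by Lemma 2.2(a). Part (b) of that lemma gives $\alpha_k\ge c$, and then part (a) gives $\nabla_\Omega f(x_k^C)\to0$. By (2.9) and (2.6), $x_k^C$ and $x_k+s_k$ eventually lie in $E$. Now (5.4) implies that $s_k\to0$, a contradiction.

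Choose $\epsilon$ so that $f(x)\ge c\|x\|^2$ for feasible $x$ with $\|x\|\le2\epsilon$, and take $U$ inside the ball of radius $\epsilon$. If $x_k\in U$, then $\|x_{k+1}\|\le2\epsilon$, and so $c\|x_{k+1}\|^2\le f(x_k)$. Thus $x_{k+1}\in U$ once $f(x_k)$ is small. Since the origin is a limit point, the iterates eventually stay in $U$ and converge to the origin.

By Theorem 2.1(b), $x_k$ and $x_k+s_k$ are in $E$ for large $k$. Hence (5.4) gives $\|s_k\|\le C\|x_k\|\le Cr_k$, and Lemma 5.1 applies. In particular, $\|s_k\|\le\mu_*\Delta_k$ for large $k$. The rate estimate follows from (5.2), (2.7), and (2.10). If the Hessian is Lipschitz, then $\epsilon_k=O(\|x_k\|)$, and the last assertion follows from (2.10). ■

Theorem 5.2 contains the conclusions of Theorems 5.1, 5.3, and 5.4 of [15]. (Under the bounded Hessian assumption of that paper, every limit point is stationary.) It also dispenses with the sufficient decrease condition imposed there on the minor iterates.

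We turn to nonisolated minimizers, and assume that

$$\tau_k=\xi_k\|\nabla_\Omega f(x_k)\|,\qquad\xi_k\ge\xi\min\{1,\|\nabla_\Omega f(x_k)\|^\theta\},\tag{5.5}$$

for positive constants $\xi$ and $\theta$. Note that (5.5) is a *lower* bound on the forcing terms.

**Theorem 5.3** *Let $\{x_k\}$ be generated by the trust region Newton method, with steps from Algorithm 4.1 and tolerances that satisfy (5.5). Assume that a limit point $x^*$ is a PL minimizer and that $\nabla^2f$ is Lipschitz near $x^*$. Assume that $\theta<1/2$, or that $\theta<1$ and $x^*$ is nondegenerate. Then $x_k\to x^*$, all iterations are eventually successful, $\Delta_k$ is bounded away from zero, and*

$$\|x_{k+1}-x^*\|\le C\xi_k\|x_k-x^*\|\tag{5.6}$$

*for all large $k$, where $C$ does not depend on the forcing terms. Thus convergence is Q-linear if $\limsup\xi_k$ is small, Q-superlinear if $\xi_k\to0$, and of Q-order at least $1+\theta$ if $\xi_k=O(\|\nabla_\Omega f(x_k)\|^\theta)$.*

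**Proof.** We first prove convergence, with a rough bound on $\|x_k\|$. For $x_k$ near the origin, (2.11) and (5.5) give

$$\xi_k\ge c\,r_k^\theta,\qquad\tau_k\ge c\,r_k^{1+\theta}.\tag{5.7}$$

Let $L_k$ be the total length of the paths in iteration $k$. There are at most $n+1$ searches, and so (4.2) shows that $\|s_k\|\le\mu_2^{n+1}(\|s_k^C\|+L_k)$. Lemmas 2.2(c) and 4.1(a) now yield

$$-q_k(x_k+s_k)\ge c\,r_k\|s_k^C\|+\frac{\tau_k}{2\beta}L_k\ge c\,r_k^{1+\theta}\|s_k\|.\tag{5.8}$$

Whether or not the iteration is successful, it follows that $r_k^2-r_{k+1}^2\ge c\,r_k^{1+\theta}\|x_{k+1}-x_k\|$. By the concavity of $t\mapsto t^{(1-\theta)/2}$,

$$\|x_{k+1}-x_k\|\le C\left(r_k^{1-\theta}-r_{k+1}^{1-\theta}\right)\tag{5.9}$$

whenever $x_k$ lies in a fixed ball $B$ about the origin.

We now use the length argument of Łojasiewicz, as in [1]. Choose $k_0$ so that $\|x_{k_0}\|+Cr_{k_0}^{1-\theta}$ is less than the radius of $B$. By induction, (5.9) shows that all later iterates are in $B$ and that $\sum_k\|x_{k+1}-x_k\|$ is finite. Hence $x_k\to0$, and for large $k$,

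$$\|x_k\|\le Cr_k^{1-\theta}.\tag{5.10}$$

The main part of the proof is to show that $\|s_k\|\le\Lambda r_k$. Apply Lemma 2.2(a) with a point $y\in X$ nearest to $x_k$. By Lemma 3.1, $\|s_k^C\|\le C_0r_k$, where $C_0$ does not depend on the forcing terms. Define

$$\Lambda=\mu_2^{n+1}\left(C_0+2(n+1)\Gamma\right).$$

For large $k$ we have $x_k^C\in E$, and so every run starts in $E$.

Consider a run with $\|z_0-x_k\|\le\Lambda r_k$, and set $\lambda=2r_k$. If $z$ is on its path and $\|z-z_0\|\le\Gamma\lambda$, then $\|z-x_k\|\le(\Lambda+2\Gamma)r_k$ and $q_k(z)\le0$. Hence

$$f(z)\le r_k^2+O(r_k^3),\qquad\|\nabla q_k(z)-\nabla f(z)\|=O(r_k^2),\qquad\|z\|=O(r_k^{1-\theta}).$$

In view of (5.7), conditions (4.4) hold for large $k$ with $\tau=\tau_k$ and $\delta=Cr_k^{1-\theta}$. Moreover,

$$\frac{\delta^2}{\lambda}=O(r_k^{1-2\theta}),\qquad\frac{\delta\lambda}{\tau_k}=O(r_k^{1-2\theta}).$$

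Thus (4.5) holds for large $k$ if $\theta<1/2$. If $x^*$ is nondegenerate, we need only that $\lambda\to0$. In either case Lemma 4.2 shows that the run ends within $2\Gamma r_k$ of $z_0$.

Each search multiplies the distance to $x_k$ by at most $\mu_2$. Induction over the runs, of which there are at most $n+1$, therefore shows that every run starts within $\Lambda r_k$ of $x_k$ and that $\|s_k\|\le\Lambda r_k$.

Lemma 5.1 now applies, and $\Lambda$ does not depend on the forcing terms. Since $\|s_k\|\le\mu_*\Delta_k$ for large $k$, (5.2), (2.7), and (2.10) give

$$\|x_{k+1}\|\le C(\xi_k+\epsilon_k)\|x_k\|.$$

Finally, $\epsilon_k=O(r_k)=o(\xi_k)$ by (5.7). This proves (5.6), and the order $1+\theta$ follows from (2.10). ■

The nondegenerate case of Theorem 5.3 is the counterpart of the theorem of Rebjock and Boumal [22], and the rate in that case should be credited to them. Their proof studies the conjugate gradient polynomials, while ours uses only the orthogonality relations (4.1). This is what allows us to treat degenerate problems, where the reduced Hessian can have negative eigenvalues that do not tend to zero.

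**Theorem 5.4** *Let the assumptions of Theorem 5.3 hold, but with steps from Algorithm 4.2, and assume that $\xi_k\to0$. Then $\{x_k\}$ converges Q-quadratically to $x^*$.*

**Proof.** By (4.3), inequality (5.8) remains valid with a smaller constant. The proof of Theorem 5.3 therefore shows that $x_k\to0$ and $\|\hat s_k\|\le\Lambda r_k$. Hence $\|s_k\|\le2\Lambda r_k$, and Lemma 5.1 applies. For large $k$ the second pass is executed, with $R=2\|\hat s_k\|$, and $\|x_k\|=O(r_k)$.

Let $\hat y=x_k+\hat s_k$. Then $\hat y\in E$ and $\|\hat y\|=O(r_k)$. By (2.10),

$$\|\Pi_{\hat y}\nabla f(\hat y)\|\le\tau_k+O(r_k^2)=o(r_k).$$

Thus (3.3) shows that $f(\hat y)=o(r_k^2)$. On the other hand, $\langle g^*,\hat s_k\rangle=0$, so that $f(x_k)-f(\hat y)\le Cr_k\|\hat s_k\|$. It follows that $\|\hat s_k\|\ge c_0r_k$ for some $c_0>0$ and all large $k$.

Set $\lambda=c_0r_k/((n+1)\Gamma)$. Every point $z$ on a path of the second pass satisfies $\|z-x_k\|=O(r_k)$ and $q_k(z)\le q_k(\hat y)$. Hence, for large $k$,

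$$f(z)\le f(\hat y)+O(r_k^3)\le\lambda^2,\qquad\|\nabla q_k(z)-\nabla f(z)\|\le Cr_k^2,\qquad\|z\|\le Cr_k.$$

Choose a constant $M$ so large that (4.4) and (4.5) hold for large $k$ with $\delta=Cr_k$ and $\tau=Mr_k^2$. By (2.10) and (5.1), we may also assume that $Mr_k^2\ge\|\nabla_\Omega f(x_k)\|^2$.

The pass that would be generated with the tolerance $Mr_k^2$ is then an initial part of the actual second pass. By Lemma 4.2, its distance from $\hat y$ stays below $(n+1)\Gamma\lambda\le\|\hat s_k\|$. It cannot have a trust region exit, and so it ends with a residual exit. Thus the second pass tests a point whose residual is at most $Mr_k^2$. By the choice of $s_k$,

$$\|\Pi_{x_{k+1}}\nabla q_k(x_{k+1})\|\le Mr_k^2.$$

Since $\epsilon_k=O(r_k)$, (5.1) and (5.2) give $\|x_{k+1}\|\le C\|x_k\|^2$. ■

Theorem 5.4 gives quadratic convergence under the same assumptions on the problem as Theorem 5.3. In particular, it applies at every solution of (1.2).

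## 6 Choice of the Forcing Terms

Under (5.3), smaller forcing terms only improve our bound on the rate. At a degenerate, nonisolated minimizer they can destroy superlinear convergence. We now show that this happens as soon as $\theta$ reaches $1/2$.

**Theorem 6.1** *Fix the parameters of the trust region Newton method, and let $\Delta_0>0$ and $\xi>0$. There is a quartic polynomial on a half-space of $\mathbb R^3$, with a PL minimizer at the origin, and there are starting points arbitrarily near the origin with the following property. Let the steps be computed by Algorithm 4.1 with $W=I$ and no searches, from any admissible Cauchy steps, and let*

$$0\le\tau_k\le\xi\|\nabla_\Omega f(x_k)\|^{3/2}.$$

*Then all iterations are successful, $x_k\to0$, and $\|x_{k+1}\|/\|x_k\|\to3/4$.*

**Proof.** Choose $\sigma>0$ with $\sigma\gamma_3\le\frac12$ and $\sigma\xi^2\le1$. For $x=(t,u,v)$ define

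$$f(x)=\sigma\left[\tfrac12(u-t^2-2v)^2+\tfrac1{18}(v-t^2)^2\right],\qquad\Omega=\{x:v\ge0\}.$$

For fixed $t$, $f$ is a strictly convex quadratic in $(u,v)$ whose Hessian does not depend on $t$. It vanishes at the feasible point $y=(t,3t^2,t^2)$. Hence

$$c\|x-y\|^2\le2f(x)=\langle\nabla f(x),x-y\rangle\le\|\nabla_\Omega f(x)\|\,\|x-y\|$$

for all $x\in\Omega$, and so the origin is a PL minimizer.

Let $x(t)=(t,\frac89t^2,0)$. We show that if $t>0$ is small, $x_k=x(t)$, and $\Delta_k\ge\Delta_0$, then $x_{k+1}=x(3t/4)$ and $\Delta_{k+1}\ge\Delta_k$. The theorem follows by induction.

At $x(t)$, the gradient and the Hessian $A$ with respect to $(t,u)$ are

$$\nabla f=\sigma\left(\tfrac49t^3,\ -\tfrac19t^2,\ \tfrac19t^2\right),\qquad A=\sigma\begin{pmatrix}\frac{44}9t^2&-2t\\-2t&1\end{pmatrix}.$$

Since $\partial_vf>0$, the Cauchy point lies on the face $v=0$. We omit the third coordinate from now on. The matrix $A$ is positive definite, and the minimizer of $q_k$ on this face is $x_k+s$ with

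$$s=\left(-\tfrac14t,\ -\tfrac7{18}t^2\right),\qquad x_k+s=x(3t/4).$$

We must check that the run does not stop before it reaches this point. For small $t$ we have $\|\nabla_\Omega f(x_k)\|\le\sigma t^2/4$, and thus $\tau_k\le\sigma t^3/8$. The Cauchy step is $s_k^C=-\alpha_k\sigma(\frac49t^3,-\frac19t^2)$, and so

$$g_0=\sigma\left(O(t^3),\ -\tfrac19(1-\alpha_k\sigma)t^2+O(t^4)\right),\qquad1-\alpha_k\sigma\ge\tfrac12.$$

The exact line search along $-g_0$ has step length $(1+O(t^2))/\sigma$. Therefore the first coordinates of $z_0-x_k$ and $z_1-x_k$ are $O(t^3)$.

Let $w=(1,2t)$. Then $Aw=\sigma(\frac89t^2,0)$ and $\langle\nabla f(x_k),w\rangle=\frac29\sigma t^3$. Hence

$$\langle g_i,w\rangle=\sigma\left(\tfrac29t^3+O(t^5)\right),\qquad i=0,1.$$

Thus $\|g_0\|$ and $\|g_1\|$ exceed $\tau_k$ for small $t$. All the points involved are within $O(t)$ of $x_k$, so the trust region is not met. The second conjugate gradient step reaches the minimizer on the two-dimensional face, and $s_k=s$.

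Finally, $f(x(t))=\frac5{81}\sigma t^4$ and $q_k(x_k+s)=-\frac{11}{324}\sigma t^4$. Therefore

$$\rho_k=\frac{\frac5{81}\left(1-\frac{81}{256}\right)}{\frac{11}{324}}=\frac{875}{704}>1.$$

The step is accepted, and the radius is not reduced. ■

Theorem 6.1 covers $\xi_k=\xi\min\{1,\|\nabla_\Omega f(x_k)\|^\theta\}$ for every $\theta\ge1/2$. It thus covers the analogue of the customary choice $\xi_k=\min\{\frac12,\|\nabla f(x_k)\|^{1/2}\}$ of [19, Section 7.1]. For these forcing terms, Theorems 5.3 and 6.1 show that superlinear convergence is guaranteed at all PL minimizers with Lipschitz Hessian if and only if $\theta<1/2$.

The steps in the example are exact minimizers of the model on a face, and so they satisfy the accuracy requirement of [15] with $\xi_k=0$. Hence condition (5.3) in Theorem 5.2 cannot be replaced by the PL inequality, and a restriction on the steps is unavoidable in Theorem 5.3.

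Our results are asymptotic and assume exact arithmetic, and the constants depend on $n$ and on the geometry of $\Omega$. Theorem 5.2 allows arbitrary projected searches. Theorems 5.3 and 5.4 require feasible conjugate gradient iterates and the length restriction in (4.2), and so they do not apply to the TRON code as described in [15, Section 6]. We do not know whether these two requirements can be removed.
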